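# Complex FastICA with Huber-Type Cost Functions: Stable Thresholds and, After Smoothing, Global Convergence for Circular Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local stability condition of Chao and Douglas for the complex FastICA algorithm requires two moments of a source to have opposite signs. For the Huber M-estimator cost, they showed only that each moment is non-zero at some threshold. We prove that the full condition holds on an interval of thresholds for every unit-power source with non-Rayleigh amplitude, with a sharp margin at the threshold that maximizes the contrast. Two sources may have no such threshold in common. Averaging the Huber cost over a suitable random threshold removes this obstacle. For noiseless mixtures of independent, circularly-symmetric, finite-variance sources that are not all Gaussian, the averaged cost has no spurious local maxima once its threshold scale exceeds a source-dependent value. The single-unit algorithm with exact expectations then converges to a source from almost every initial vector. Sources with zero or infinite kurtosis are included, and the result also holds for the logarithmic and log cosh costs.

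## 1 Introduction

The task of complex-valued blind source separation is to recover $\mathbf s=[s_1\ \cdots\ s_m]^T$ from observations of

$$\mathbf x=\mathbf{As}, \tag{1}$$

where $\mathbf A$ is an unknown invertible $(m\times m)$ complex matrix. Throughout, there is no noise, and the sources are independent, zero-mean, of unit power, and proper, meaning that $E\{s_i^2\}=0$. We call a source *circular* if its distribution is unchanged by multiplication with any $e^{j\phi}$, $j=\sqrt{-1}$. We call it *non-Rayleigh* if $|s_i|^2$ is not exponentially distributed. A circular source is non-Rayleigh exactly when it is non-Gaussian.

The complex FastICA algorithm of Bingham and Hyvärinen [1] requires the choice of a cost function. Chao and Douglas [2], following their work on real-valued signals [3], proposed the Huber M-estimator cost [4]. They gave a local stability condition of the form $f_1f_2<0$. Their two theorems state that, for a non-Rayleigh source, some threshold gives $f_1\ne0$ and some threshold gives $f_2\ne0$. As they point out, this does not establish the stability condition, which they checked for five distributions. Thresholds matched to the source were studied earlier for natural gradient separation by Mathis and Douglas [5].

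Global convergence is known for the kurtosis cost when the kurtoses are finite and non-zero [6,7]. Belkin, Rademacher and Voss [8] extended this to contrasts that split into a sum of one-source terms with a hidden convexity property. Robust costs do not split in this way, and in the real-valued case they can have spurious attractive fixed points [9]. Other algorithms have been designed for higher-order cumulants [10] and for heavy tails [11]. More recently, the Wasserstein distance to the Gaussian was shown to be globally maximized at the sources under second moments alone [12,13], although spurious local maxima remain [12].

In this paper, we first close the gap in [2]: every non-Rayleigh source satisfies the stability condition for some Huber threshold. For circular sources, a suitable threshold even makes a source a global maximizer of the contrast. We then show that a smoothed Huber cost satisfies the condition at *every* sufficiently large threshold. Our main result, Theorem 4, strengthens this to global convergence for arbitrary circular sources of finite variance, at least one of which is non-Gaussian. To our knowledge, no such guarantee has been given for FastICA with a robust cost.

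## 2 Complex Circular FastICA Algorithm

Let $\mathbf v=\mathbf{Px}$ be the prewhitened mixture, so that $\mathbf{PA}$ is unitary. For a cost $G$ with derivative $g$, a unit vector $\mathbf w_t$, and $y_t=\mathbf w_t^T\mathbf v$, the single-unit update of [1] is

$$\widetilde{\mathbf w}_t=E\{y_tg(|y_t|^2)\mathbf v^*\}-E\{g(|y_t|^2)+|y_t|^2g'(|y_t|^2)\}\mathbf w_t, \tag{2}$$

$$\mathbf w_{t+1}=\widetilde{\mathbf w}_t/\|\widetilde{\mathbf w}_t\|. \tag{3}$$

Expectations are exact unless stated otherwise. The associated optimization problem is to maximize $J^2$ over unit vectors, where

$$J=E\{G(|\mathbf w^T\mathbf v|^2)\}-E\{G(|n|^2)\} \tag{4}$$

and $n$ is a unit-power circular Gaussian variable. With $\mathbf c=(\mathbf{PA})^T\mathbf w$, the output is $y=\sum_i c_is_i$. We call $\mathbf w$ a *separating vector* for $s_i$ if $|c_i|=1$.

For a source with squared amplitude $u=|s_i|^2$, put

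$$f_1=E\{g(u)+ug'(u)-ug(u)\},\qquad f_2=E\{G(u)\}-E\{G(|n|^2)\}. \tag{5}$$

The local stability condition of [2, Eq. (9)] is

$$f_1f_2<0. \tag{6}$$

It expresses that the curvature and the value of $J$ at a separating vector have opposite signs. Our proofs use (6) only as an inequality to be established.

## 3 Huber and Smoothed Huber Cost Functions

The Huber cost with threshold $\theta>0$ is

$$G_\theta(u)=\tfrac12u-\tfrac12(\sqrt u-\theta)_+^2, \tag{7}$$

where $x_+=\max(x,0)$. As in [2], $g'(\theta^2)$ denotes the right derivative.

Chao and Douglas recommend varying the threshold at random between iterations. We instead place the randomization inside the expectations in (2), which corresponds to drawing a threshold for each snapshot. If $\tau>0$ satisfies $\Pr(\tau>t)=(1+t^2)^{-3/2}$, then

$$E_\tau\{G_{\theta\tau}(u)\}=\theta\sqrt{\theta^2+u}-\theta^2. \tag{8}$$

Indeed, as functions of $r=\sqrt u$, both sides have zero value and slope at the origin and second derivative $(1+r^2/\theta^2)^{-3/2}$. The right side is the familiar pseudo-Huber cost, so no random numbers are needed.

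Our analysis covers all costs of the form

$$G(u)=\frac{\theta^2}{2}Q\Big(\frac u{\theta^2}\Big),\qquad Q(x)=\int_0^xq(t)\,dt, \tag{9}$$

with $q$ *admissible*. This means that

$$q(x)=E\{e^{-xT}\},\qquad |q'(x)|\ge a_0(1+x)^{-2}\quad(x\ge0) \tag{10}$$

for some $a_0>0$ and some positive random variable $T$ with all moments finite. There are three standard examples.

- The choice $q(x)=(1+x)^{-1/2}$, for which $T$ is gamma distributed, gives (8).
- The choice $q(x)=(1+x)^{-1}$, for which $T$ is exponential, gives a logarithmic cost.
- The choice $q(x)=\tanh(\sqrt x)/\sqrt x=\sum_{d\ge1}2/(x+(d-\frac12)^2\pi^2)$, for which $T$ is a mixture of exponentials with bounded means, gives $G(|y|^2)=\theta^2\log\cosh(|y|/\theta)$.

Up to constants, the first two are the costs $\sqrt{a_1+u}$ and $\log(a_2+u)$ of [1], with $a_1=a_2=\theta^2$.

## 4 On the Stability and Global Convergence of Huber-Type Costs

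All proofs are given in the Appendix. The first theorem implies both theorems of [2] and supplies the missing sign relation. It does not require a density, so it applies to discrete constellations.

**Theorem 1:** *For the Huber cost (7) and any unit-power non-Rayleigh source, $|f_2(\theta)|$ attains a positive maximum $\Delta$ on $(0,\infty)$. At every maximizer $\theta_*$,*

$$f_1(\theta_*)f_2(\theta_*)\le-\Delta^2, \tag{11}$$

*and (6) holds on an open interval containing $\theta_*$.*

Thus, maximizing the contrast over the threshold selects a stable threshold. For circular sources, this choice also has a global property. Write $\Delta_i$ for the value of $\Delta$ belonging to $s_i$, with $\Delta_i=0$ for a Gaussian source.

**Theorem 2:** *For circular sources and the Huber cost with any threshold,*

$$|J|\le\sum_{i=1}^m|c_i|^2\Delta_i. \tag{12}$$

*Hence, if $s_i$ has the largest $\Delta_i>0$ and $\theta$ is a maximizer from Theorem 1 for $s_i$, the separating vectors of $s_i$ are global maximizers of $J^2$.*

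Example 2 below shows that the stable Huber thresholds of two sources can be disjoint. Smoothing prevents this.

**Theorem 3:** *Let $G$ be given by (9) with $q$ admissible. For any unit-power non-Rayleigh source, (6) holds for all sufficiently large $\theta$. In particular, one threshold serves any finite collection of such sources.*

**Theorem 4:** *Let $G$ be given by (9) with $q$ admissible, and let the sources in (1) be circular and not all Gaussian. There is a $\theta_0$, depending only on $q$, $m$ and the source distributions, such that the following hold for every $\theta\ge\theta_0$.*

*(a) The local maximizers of $J^2$ are exactly the separating vectors of the non-Gaussian sources.*

*(b) For almost every unit vector $\mathbf w_0$, the iteration (2)–(3) is well defined, and there is a non-Gaussian source $s_i$ for which the error $e_t=(1-|c_{i,t}|^2)^{1/2}$ tends to zero. Moreover, $e_{t+1}=o(e_t)$.*

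*(c) If all sources have finite fourth moments, then $e_{t+1}=O(e_t^3)$. In this case one can take $\theta_0=\max_i\theta_{0,i}$, where $\theta_{0,i}$ depends only on $q$ and the distribution of $s_i$, and not on $m$.*

The same $\theta_0$ is valid for every subset of the sources. Repeating the algorithm after exact deflation therefore recovers all non-Gaussian sources. Convergence also carries over to sample averages in the following sense.

**Corollary 1:** *In the setting of Theorem 4, fix $\theta\ge\theta_0$. Let $\mathbf P$ be computed by Cholesky factorization, and replace the covariance and the expectations in (2) by averages over $N$ i.i.d. snapshots. For almost every $\mathbf w_0$, with probability one, the error $e_t^{(N)}$ relative to the source in Theorem 4(b) satisfies $\lim_{N\to\infty}\limsup_{t\to\infty}e_t^{(N)}=0$.*

## 5 Examples

Three analytical examples show the limits of these results.

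**Example 1: the constant in (11) is sharp.** Let $u=1/\rho$ with probability $\rho$, and $u=0$ otherwise. For the Huber cost,

$$2f_2(\theta)=E\{(|n|-\theta)_+^2\}-(1-\theta\sqrt\rho)_+^2 .$$

As $\rho\to0$, we have $\sup f_2\to0$ and $\inf f_2\to-1/2$. Equation (14) below gives $f_1\le1/2$ for every source. Hence $\Delta\le f_1(\theta_*)\le1/2$ for small $\rho$, and $f_1(\theta_*)f_2(\theta_*)/\Delta^2\to-1$.

**Example 2: Theorem 3 fails for the unsmoothed cost.** Given $0<\theta_1<\theta_2$, choose a smooth non-zero function $\psi$ with compact support in $(\theta_1,\theta_2)$ and $\int\psi(t)t^{-4}dt=0$. For small $\eta>0$,

$$2re^{-r^2}+\eta\psi'''(r)$$

is the amplitude density of a unit-power, non-Gaussian circular source. Integration by parts gives $f_2=\eta\psi$. By (15), both $f_1$ and $f_2$ vanish outside $(\theta_1,\theta_2)$. Disjoint intervals thus give sources with no common stable threshold. Also, for any fixed bounded range of thresholds, there is a non-Gaussian source that violates (6) throughout that range.

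**Example 3: properness is not enough for Theorem 4.** Let $s_1,s_2$ be independent copies of $\sqrt u\,\omega$. Here $\omega$ is uniform on $\{\pm1,\pm j\}$, and $u$ is independent of $\omega$ and has the three-point Gauss–Laguerre distribution, so that $E\{u^d\}=d!$ for $d\le5$. These sources are bounded, proper and non-Rayleigh. The binomial theorem gives $E\{|y|^{2d}\}=d!$ for $d\le3$, and $E\{|y|^8\}=24+8\,\mathrm{Re}[(c_1c_2^*)^4]$. For the cost (9), it follows that

$$J=\tfrac16q'''(0)\,\theta^{-6}\,\mathrm{Re}[(c_1c_2^*)^4]+O(\theta^{-8})$$

uniformly in $\mathbf c$. As $\theta\to\infty$, the global maximizers of $J^2$ approach mixtures with $|c_1|=|c_2|$.

## 6 Conclusions

Every non-Rayleigh source has an interval of Huber thresholds satisfying the stability condition of [2]. With the smoothed Huber, logarithmic and log cosh costs, all large thresholds satisfy it. For noiseless mixtures of circular sources that are not all Gaussian, large thresholds also give convergence from almost every initial vector, with no moment assumption beyond finite variance. We have not given a numerical value for $\theta_0$ or a bound on the number of snapshots. The update (2) shrinks as $\theta$ grows, so the best threshold for a finite record is a separate question.

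## 7 Appendix

**Proof of Theorem 1:** Let $\nu$ be the distribution of $r=\sqrt u$ minus that of $|n|$, and put $\bar\nu(\theta)=\nu([\theta,\infty))$. Since $\int r^2d\nu=0$,

$$f_2(\theta)=-\frac12\int(r-\theta)_+^2d\nu,\qquad f_2'(\theta)=\int(r-\theta)_+d\nu=\int_\theta^\infty\bar\nu(t)\,dt. \tag{13}$$

Thus $f_2$ is continuously differentiable and tends to zero at $0$ and at $\infty$. If it vanished identically, all tails of $\nu$ would vanish and $u$ would be exponential. So $|f_2|$ attains a positive maximum.

Direct calculation from (7) gives

$$g+ug'-ug=\frac{1-r^2}2-\frac14\mathbf 1_{\{r\ge\theta\}}-\frac14\Big(1-\frac\theta r\Big)_++\frac12(r-\theta)_+^2+\frac\theta2(r-\theta)_+, \tag{14}$$

where $(1-\theta/r)_+$ is zero at $r=0$. The left side multiplied by $e^{-u}$ is the derivative of $ug(u)e^{-u}$. It therefore has zero mean under the exponential distribution, and $f_1$ is the integral of (14) against $\nu$.

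From $\int_\theta^r(r-t)^2t^{-4}dt=(r-\theta)^3/(3r\theta^3)$ we obtain

$$\Big(1-\frac\theta r\Big)_+=\frac{(r-\theta)_+}\theta-\frac{(r-\theta)_+^2}{\theta^2}+3\theta\int_\theta^\infty\frac{(r-t)_+^2}{t^4}dt.$$

Substituting into (14) and using (13) yields

$$f_1(\theta)+f_2(\theta)=-\frac{\bar\nu(\theta)}4+\Big(\frac\theta2-\frac1{4\theta}\Big)f_2'(\theta)+\frac{3\theta}2\int_\theta^\infty\frac{f_2(t)-f_2(\theta)}{t^4}dt. \tag{15}$$

Let $\sigma$ be the sign of $f_2(\theta_*)$, so that $\sigma f_2$ has a global maximum at $\theta_*$. Then $f_2'(\theta_*)=0$, and $\sigma$ times the integral in (15) is non-positive. The two one-sided second derivatives of $\sigma f_2$ at $\theta_*$ are $-\sigma\bar\nu(\theta_*\pm)$, and both are non-positive. Since $\bar\nu$ is left-continuous, (15) gives $\sigma f_1(\theta_*)\le-\Delta$, which is (11).

Apart from $f_1$ and $\bar\nu$, all terms in (15) are continuous. Both one-sided limits of $\sigma f_1$ at $\theta_*$ are therefore at most $-\Delta$, and (6) holds near $\theta_*$. ∎

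**Proof of Theorem 2:** We use Lindeberg replacement, as in the theory of ideal metrics [14]. Let $Z$ be circular with finite variance, and define the even function $K(r)=E\{G_\theta(|r+Z|^2)\}$ for real $r$.

For fixed real $b$, the function $x\mapsto G_\theta(x^2+b^2)$ has a Lipschitz derivative. Its second derivative is $1$ when $x^2+b^2<\theta^2$, and $\theta b^2(x^2+b^2)^{-3/2}$ otherwise. This lies in $[0,1]$ and decreases to zero with $|x|$, so its total variation is at most $2$.

Averaging over $Z$ shows that $K''$ vanishes at infinity and has total variation at most $2$. By evenness, its variation on $(0,\infty)$ is at most $1$. Hence $K''(r)=\mu((r,\infty))$ for almost every $r>0$, where $\mu$ is a signed measure on $(0,\infty)$ of total variation at most $1$. Since $K'(0)=0$ and $\frac{d^2}{dr^2}G_\tau(r^2)=\mathbf 1_{\{r<\tau\}}$,

$$K(r)=K(0)+\int G_\tau(r^2)\,\mu(d\tau).$$

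For $c\ne0$ we have $G_\tau(|c|^2u)=|c|^2G_{\tau/|c|}(u)$, and so

$$\big|E\{K(|cs_i|)\}-E\{K(|cn|)\}\big|\le|c|^2\Delta_i.$$

Now replace the sources in $\sum_ic_is_i$ one at a time by independent copies of $n$. At step $i$, the sum $Z$ of the other terms is circular and independent of the replaced term. The expected cost therefore changes by at most $|c_i|^2\Delta_i$. Summing proves (12). ∎

For the remaining proofs, the sources are circular and $G$ is given by (9). Put $\varepsilon=\theta^{-2}\le1$, $u_i=|s_i|^2$ and $p_i=|c_i|^2$. The vector $p$ lies in the probability simplex $S$, and $J$ depends only on $p$. We write $\partial_l=\partial/\partial p_l$ and $(Df)(x)=xf'(x)$.

Let $B(x)=J_0(2\sqrt x)=\sum_{d\ge0}(-x)^d/(d!)^2$, where $J_0$ is the Bessel function. The standard bound $|J_d(t)|\le(t/2)^d/d!$ and Bessel's equation give

$$|B^{(d)}(x)|\le1\quad(x\ge0,\ d\ge0),\qquad xB''=-B'-B. \tag{16}$$

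Let $V=TT'$, where $T'$ is independent of $T$ and has density $te^{-t}$. Then $V$ has all moments finite. Termwise integration over $T'$ shows that $q(x)=-E\{B'(xV)\}$. Define

$$\varphi_l(v)=E\{B(vu_l)\},\qquad \Pi_i(v)=\prod_{l\ne i}\varphi_l(\varepsilon p_lv),\qquad h_i(x)=-E\{B'(xV)\Pi_i(V)\}, \tag{17}$$

$$\lambda_i(p)=E\{(u_i-1)h_i(\varepsilon p_iu_i)-(Dh_i)(\varepsilon p_iu_i)\}. \tag{18}$$

These formulas make sense for all non-negative $p$, which is how partial derivatives are understood. All estimates below are for $p\in S$.

**Lemma 1:** *The update (2) is $\tilde c_i=\frac12\lambda_i(p)c_i$. Each $\lambda_i$ is continuous, and it vanishes if $p_i=0$ or $s_i$ is Gaussian. The function $J$ is continuously differentiable on $S$, and*

$$2J'(p)\xi=\sum_i\lambda_i(p)\xi_i\qquad\text{whenever }\sum_i\xi_i=0. \tag{19}$$

*Proof.* The function $B(|z|^2)$ is the average over $\phi$ of $\exp(2j\,\mathrm{Re}(e^{j\phi}z))$. Thus $E\{B(|z+Z|^2)\}=B(|z|^2)E\{B(|Z|^2)\}$ for circular $Z$. Put $Z_i=\sqrt\varepsilon\sum_{l\ne i}c_ls_l$. Since $Q(x)=E\{(1-B(xV))/V\}$,

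$$E\{Q(|z+Z_i|^2)\}=H_i(|z|^2),\qquad H_i(x)=E\Big\{\frac{1-B(xV)\Pi_i(V)}V\Big\}, \tag{20}$$

and $H_i'=h_i$. The function $Q(|z|^2)$ has bounded continuous second derivatives, so we may differentiate twice under the expectation. With $Y=z+Z_i$, applying $\partial_{z^*}$ and then $\partial_z$ gives

$$E\{Yq(|Y|^2)\}=zh_i(|z|^2),\qquad E\{(q+Dq)(|Y|^2)\}=(h_i+Dh_i)(|z|^2).$$

In source coordinates, (2) reads $\tilde c_i=E\{yg(|y|^2)s_i^*\}-E\{(g+Dg)(|y|^2)\}c_i$, with $g(u)=q(\varepsilon u)/2$. Conditioning on $s_i$ and taking $z=\sqrt\varepsilon c_is_i$ gives the stated update.

By (16), $h_i$ and $Dh_i$ are uniformly bounded, so continuity follows by dominated convergence. If $p_i=0$, then $\lambda_i=h_i(0)E\{u_i-1\}=0$. If $s_i$ is Gaussian, (18) is the integral over $(0,\infty)$ of the derivative of $-uh_i(\varepsilon p_iu)e^{-u}$, which is zero.

Finally, (20) gives

$$2\partial_iE\{G(|y|^2)\}=E\{u_ih_i(\varepsilon p_iu_i)\}=\lambda_i+E\{(q+Dq)(\varepsilon|y|^2)\}.$$

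The last term is continuous and does not depend on $i$, which proves (19). ∎

The next lemma says that each multiplier responds much more strongly to its own source's share of the output power than to the other shares.

**Lemma 2:** *Let $s_i$ be non-Gaussian. There are a sign $\sigma_i$, positive constants $C$ and $\varepsilon_0$, and a function $\kappa(\varepsilon)\to\infty$ as $\varepsilon\to0$, depending only on $q$ and the distribution of $s_i$, with the following properties. For $\varepsilon\le\varepsilon_0$ and $p_i>0$, the function $\lambda_i$ is continuously differentiable, $\sigma_i\lambda_i>0$, and $F_i=\log|\lambda_i|$ satisfies*

$$\varepsilon\kappa(\varepsilon)\le\partial_iF_i\le C/p_i,\qquad|\partial_lF_i|\le C\varepsilon\quad(l\ne i). \tag{21}$$

*If $E\{u_i^2\}<\infty$, then also $\partial_iF_i\ge1/(2p_i)$ and $|\lambda_i|\le Cp_i$.*

*Proof.* Write $u=u_i$, $h=h_i$ and $\delta=\varepsilon p_i\le\varepsilon$. The positive constants $a$ and $C$ may change from line to line. The exponential distribution is determined by its moments, so there is a least $k\ge2$ with $E\{u^k\}\ne k!$. We allow $E\{u^k\}=\infty$. Put

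$$\|f\|=\max_{0\le d\le k}\sup_{x\ge0}|f^{(d)}(x)|,\qquad \Lambda f=E\{(u-1)f(\delta u)-(Df)(\delta u)\}.$$

*Effect of the other sources.* If $f(x)=-E\{B'(xV)\chi(V)\}$, then (16) gives $Df(x)=E\{(B'+B)(xV)\chi(V)\}$. Hence

$$\|f\|+\|Df\|\le3\max_{0\le d\le k}E\{V^d|\chi(V)|\}.$$

Each $\varphi_l$ is continuously differentiable, with $\varphi_l(0)=1$ and $|\varphi_l|,|\varphi_l'|\le1$. Thus $|\Pi_i(v)-1|\le\varepsilon v$ and $|\partial_l\Pi_i(v)|\le\varepsilon v$. It follows that $\|q\|+\|Dq\|<\infty$ and

$$\|h-q\|+\|Dh-Dq\|+\|\partial_lh\|\le C\varepsilon. \tag{22}$$

By dominated convergence, $h$ and $Dh$ are continuously differentiable in $p$ in this norm. The integrand of $\Lambda f$ is bounded by $(1+2u)\|f\|$, which justifies differentiating (18). Therefore $\lambda_i$ is continuously differentiable for $p_i>0$, with

$$\lambda_i=\Lambda h,\qquad p_i\partial_i\lambda_i=\Lambda Dh,\qquad \partial_l\lambda_i=\Lambda\partial_lh\quad(l\ne i). \tag{23}$$

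*Size of $\Lambda$.* Let $Rf$ be $f$ minus its Taylor polynomial of degree $k-2$ at zero. For $d\le k-2$,

$$\Lambda x^d=\delta^d\big(E\{u^{d+1}\}-(d+1)E\{u^d\}\big)=0,$$

so $\Lambda f=\Lambda Rf$. Taylor's theorem gives $|Rf|,|DRf|\le\|f\|x^{k-1}$. Since $E\{u^{k-1}\}<\infty$,

$$\big|\Lambda f-E\{u\,Rf(\delta u)\}\big|\le C\|f\|\delta^{k-1}. \tag{24}$$

Put $b(x)=x^{k-2}\min(x,1)$ and $M=E\{u\,b(\delta u)\}$. Integrating the bound $|(Rf)^{(k-2)}(x)|\le2\|f\|\min(x,1)$ gives $|Rf|\le2\|f\|b$. Also,

$$M/\delta^{k-1}=E\{u^{k-1}\min(u,1/\delta)\}$$

is positive at $\delta=1$ and increases to $E\{u^k\}$ as $\delta\downarrow0$. Thus (24) gives $|\Lambda f|\le C\|f\|M$. With (22) and (23), we obtain

$$\lambda_i=\Lambda q+O(\varepsilon M),\qquad p_i\partial_i\lambda_i=\Lambda Dq+O(\varepsilon M),\qquad \partial_l\lambda_i=O(\varepsilon M). \tag{25}$$

In particular, $|\lambda_i|+p_i|\partial_i\lambda_i|\le CM$. If $E\{u^2\}<\infty$, then $M\le C\delta$, so $|\lambda_i|\le Cp_i$.

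It remains to prove $\sigma_i\lambda_i\ge aM$, which yields the upper bounds in (21), and to bound $\partial_iF_i$ from below. Note that $\partial_iF_i\ge1/(2p_i)$ implies the lower bound in (21), with $\kappa=1/(2\varepsilon)$. All limits below are uniform in $p$, because $\delta\le\varepsilon$.

*Case 1: $E\{u^k\}<\infty$.* Dominated convergence in $\Lambda Rf$ gives, for each fixed $f$ with $\|f\|<\infty$,

$$\delta^{1-k}\Lambda f\to\frac{f^{(k-1)}(0)}{(k-1)!}\big(E\{u^k\}-k!\big).$$

Here $q^{(k-1)}(0)\ne0$ and $(Dq)^{(k-1)}(0)=(k-1)q^{(k-1)}(0)$. Let $\sigma_i$ be the sign of the limit for $f=q$. Then (25) gives $\sigma_i\lambda_i\ge aM$ for small $\varepsilon$, and $p_i\partial_iF_i\to k-1\ge1$.

*Case 2: $E\{u^k\}=\infty$.* Now $\delta^{k-1}=o(M)$. Let $\sigma_i=(-1)^{k-1}$. By (10), $\sigma_iq^{(k-1)}$ is positive and continuous, so $\sigma_i(Rq)^{(k-2)}(x)\ge a\min(x,1)$. We integrate $k-2$ times, using $\min(t,1)\ge(t/x)\min(x,1)$ for $t\le x$, and obtain $\sigma_iRq\ge ab$. Equations (24) and (25) then give

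$$\sigma_i\lambda_i=E\{u\,\sigma_iRq(\delta u)\}+o(M)\ge aM.$$

If $k\ge3$, then $\sigma_iRq$ is convex and vanishes at zero. Thus $\sigma_iRDq=\sigma_iDRq\ge\sigma_iRq$. Applying (24) to $Dq$ and using (25) gives $p_i\partial_iF_i\ge1-o(1)$.

Suppose finally that $k=2$, so that the fourth moment of $s_i$ is infinite and $\sigma_i=-1$. We claim that, for small $\varepsilon$,

$$h'\le-a\ \text{ on }[0,1],\qquad h'\le0\ \text{ on }[1,\infty). \tag{26}$$

The first inequality follows from (10) and (22). For the second, apply $\partial_z^2$ to (20) at a real point $z=r\ge1$ and take real parts:

$$r^2h'(r^2)=E\{\mathrm{Re}[(r+Z_i)^2]\,q'(|r+Z_i|^2)\}.$$

When $|Z_i|\le r/4$, we have $\mathrm{Re}[(r+Z_i)^2]\ge r^2/2$ and $1+|r+Z_i|^2\le3r^2$. By (10), the integrand is then at most $-a_0/(18r^2)$. The complementary event has probability at most $16\varepsilon/r^2$, since $E\{|Z_i|^2\}\le\varepsilon$. On that event the integrand is at most $\sup_x|xq'(x)|\le1$. Hence

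$$r^4h'(r^2)\le-a_0(1-16\varepsilon)/18+16\varepsilon<0$$

for small $\varepsilon$, which proves (26).

Since $RDh=Dh$ when $k=2$, equations (23), (24) and (26) give

$$-p_i\partial_i\lambda_i\ge\delta\big(E\{-u^2h'(\delta u)\}-C\big)\ge\varepsilon p_i\big(aE\{u^2\mathbf 1_{\{u\le1/\varepsilon\}}\}-C\big).$$

The last bracket tends to infinity, while $0<-\lambda_i\le CM\le C$. This proves the lower bound in (21). ∎

**Proof of Theorem 3:** The quantities in (5) depend only on the amplitude, so we may take the source to be circular. Call it $s_1$, and let $s_2$ be Gaussian. Equations (18) and (19) give

$$2f_1=-\lambda_1(1,0),\qquad 2f_2=2J(1,0)=\int_0^1\lambda_1(t,1-t)\,dt.$$

By Lemma 2, these are non-zero and of opposite signs for $\varepsilon\le\varepsilon_0$. ∎

**Proof of Theorem 4:** Let $\mathcal N$ index the non-Gaussian sources, and let $S_I$ be the face of $S$ consisting of vectors supported in $I$. For every sufficiently small $\varepsilon$, there is a $\gamma>0$ such that

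$$\sum_{i,l\in I}\xi_i\xi_l\,\partial_lF_i(p)\ge\gamma\|\xi\|^2 \tag{27}$$

whenever $I\subseteq\mathcal N$, $\xi\in\mathbb R^I$, and $p\in S$ has $p_i>0$ for $i\in I$. Indeed, by (21) the left side is at least $\varepsilon(\kappa(\varepsilon)-Cm)\|\xi\|^2$, where we take the smallest $\kappa$ and the largest $C$ among the sources.

If all fourth moments are finite, it suffices to require $\varepsilon\le\varepsilon_0$ and $C\varepsilon\le1/4$ for each source separately. By the Cauchy–Schwarz inequality, the left side of (27) is then at least

$$\frac12\sum_{i\in I}\frac{\xi_i^2}{p_i}-\frac14\Big(\sum_{i\in I}|\xi_i|\Big)^2\ge\frac14\sum_{i\in I}\frac{\xi_i^2}{p_i}\ge\frac14\|\xi\|^2.$$

We now fix $\varepsilon$ and impose no further restriction on it. This gives the assertions about $\theta_0$.

*Step 1: local maxima.* The map $\mathbf c\mapsto p$ is continuous and open, so we may work on $S$. Let $p$ be a local maximizer of $J^2$, with support $I$. Either $J(p)\neq0$ or $J$ vanishes near $p$. In both cases $p$ is a critical point of $J$ on $S_I$. By (19), the $\lambda_i(p)$ with $i\in I$ have a common value $\lambda$.

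If $\lambda=0$, all sources in $I$ are Gaussian and $J(p)=0$. By (19) and Lemma 2, $J$ is strictly monotone along the segment from $p$ to a non-Gaussian vertex, which is a contradiction.

Thus $\lambda\ne0$, $I\subseteq\mathcal N$, and all sources in $I$ have the same sign $\sigma$. Append a Gaussian source, which does not affect the constants in Lemma 2. Integrating (19) from its vertex to $p$ gives $\sigma J(p)>0$. If $|I|\ge2$, take a non-zero $\xi\in\mathbb R^I$ with zero sum. Then

$$2\sigma\frac{d^2}{dt^2}J(p+t\xi)\Big|_{t=0}=|\lambda|\sum_{i,l\in I}\xi_i\xi_l\,\partial_lF_i(p)>0,$$

again a contradiction. So $p$ is a non-Gaussian vertex.

Conversely, let $p^{\{i\}}$ be such a vertex. Integration from a Gaussian vertex again gives $\sigma_iJ(p^{\{i\}})>0$. All other multipliers vanish at $p^{\{i\}}$, so

$$2\sigma_iJ(p)=2\sigma_iJ(p^{\{i\}})-|\lambda_i(p^{\{i\}})|(1-p_i)+o(1-p_i).$$

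This proves (a).

*Step 2: the reduced iteration.* By Lemma 1, the algorithm acts on $p$ by

$$\Psi_i(p)=\frac{p_i\lambda_i(p)^2}{W(p)},\qquad W(p)=\sum_lp_l\lambda_l(p)^2. \tag{28}$$

It is defined whenever some non-Gaussian coordinate is positive, and it takes values in $S_{\mathcal N}$. By continuity, $W\ge W_0>0$ on $S_{\mathcal N}$.

By (21), the gradient of $p_i\lambda_i^2$ is $O(\lambda_i^2)$, which tends to zero uniformly as $p_i\to0$. Hence $p_i\lambda_i^2$ is continuously differentiable up to $p_i=0$, with zero gradient there. So $W$ and $\Psi$ are continuously differentiable on $S_{\mathcal N}$.

For non-empty $I\subseteq\mathcal N$, consider the closed sets

$$C_i=\{p\in S_I:|\lambda_i(p)|=\max_{l\in I}|\lambda_l(p)|\},\qquad i\in I.$$

Multipliers vanish off the support of $p$, so each face $S_{I'}$ of $S_I$ is covered by the $C_i$ with $i\in I'$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this covering property have a common point. Call it $p^I$. The $|\lambda_i(p^I)|$, $i\in I$, are equal and positive. Thus $p^I$ has support $I$ and is fixed by $\Psi$.

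*Step 3: every orbit in $S_{\mathcal N}$ converges to some $p^I$.* Choose $\eta>0$ so that $\lambda_i^2\le W_0/2$ whenever $p_i\le\eta$. A coordinate that is ever at most $\eta$ is at least halved at every later step. Given an orbit $p(t)$, let $I$ index the coordinates that always exceed $\eta$. This set is non-empty, and the other coordinates are $O(2^{-t})$. Restricting $p(t)$ to $I$ and renormalizing gives $\hat p(t)\in S_I$ with $p(t)-\hat p(t)=O(2^{-t})$.

We use $L(p)=-\sum_{i\in I}p_i^I\log p_i$, the usual entropy Lyapunov function for replicator dynamics [15]. It is bounded along the orbit. The functions $\log W$ and $F_i$, $i\in I$, are Lipschitz on $\{p\in S_{\mathcal N}:p_l\ge\eta\text{ for }l\in I\}$. Writing $\hat p=\hat p(t)$, we therefore have

$$\begin{aligned}
L(p(t+1))-L(p(t))&=\log\sum_{i\in I}\hat p_ie^{2F_i(\hat p)}-2\sum_{i\in I}p_i^IF_i(\hat p)+O(2^{-t})\\
&\ge2\sum_{i\in I}(\hat p_i-p_i^I)\big(F_i(\hat p)-F_i(p^I)\big)-O(2^{-t})\\
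&\ge2\gamma\|\hat p-p^I\|^2-O(2^{-t}).
\end{aligned}$$

The first inequality uses Jensen's inequality and the equality of the $F_i(p^I)$. The second follows by integrating (27) along the segment from $p^I$ to $\hat p$. Summing over $t$ gives $\sum_t\|\hat p(t)-p^I\|^2<\infty$, so $p(t)\to p^I$.

*Step 4: preimages of null sets are null.* Let $I\subseteq\mathcal N$, let $p_i>0$ on $I$, and let $\xi\in\mathbb R^I$ have zero sum. Differentiate $\log\Psi_i=\log p_i+2F_i-\log W$ along $\xi$, multiply by $\xi_i$, and sum. The terms involving $W$ cancel, and (27) gives

$$\sum_{i\in I}\xi_i\frac{(\Psi'(p)\xi)_i}{\Psi_i(p)}\ge\sum_{i\in I}\frac{\xi_i^2}{p_i}+2\gamma\|\xi\|^2. \tag{29}$$

Take $I=\mathcal N$. On the relative interior of each slice of $S$ with fixed Gaussian coordinates, (29) shows that $\Psi$ is a local diffeomorphism into $S_{\mathcal N}$. The preimage of a null subset of $S_{\mathcal N}$ is thus null in $S_{\mathcal N}$. By Fubini's theorem, it is also null in $S$.

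*Step 5: mixed limits attract only a null set.* Let $|I|\ge2$. On $S_{\mathcal N}$, use the affine coordinates

$$\xi=\Big(p_i-p_i^I\sum_{l\in I}p_l\Big)_{i\in I},\qquad\zeta=(p_l)_{l\in\mathcal N\setminus I},$$

and put $|\xi|_*^2=\sum_{i\in I}\xi_i^2/p_i^I$. By Step 2, the derivative of $\Psi$ at $p^I$ has the form $(\xi,\zeta)\mapsto(A_1\xi+A_2\zeta,0)$. By (29) and the Cauchy–Schwarz inequality, $|A_1\xi|_*\ge(1+3\alpha)|\xi|_*$ for some $\alpha>0$.

Choose $\beta>0$ so that $\beta|A_2\zeta|_*\le\alpha\|\zeta\|$ for all $\zeta$. Since $\Psi'$ is continuous, $p^I$ has a closed convex neighborhood $U$ in $S_{\mathcal N}$ with the following property. If two points of $U$ have a difference $(\xi,\zeta)$ with $\|\zeta\|\le\beta|\xi|_*$, then the difference $(\xi',\zeta')$ of their images satisfies

$$|\xi'|_*\ge(1+\alpha)|\xi|_*,\qquad\|\zeta'\|\le\beta|\xi'|_*.$$

Two distinct points with equal $\zeta$ coordinates therefore cannot both stay in $U$ forever. The closed set of points that do stay meets each slice of constant $\zeta$ at most once, so it is null. Every orbit converging to $p^I$ eventually enters this set. By Step 4, the initial points of such orbits form a null set in $S$.

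*Step 6: conclusion.* The uniform distribution on the complex unit sphere induces the uniform distribution on $S$. By Steps 3 and 5, almost every orbit converges to a vertex $p^{\{i\}}$ with $i\in\mathcal N$. Near this vertex in $S$, (28) gives

$$e_{t+1}^2\le C\,e_t^2\max_{l\ne i}\lambda_l(p(t))^2. \tag{30}$$

Since $p_l(t)\le e_t^2$ for $l\ne i$, the maximum tends to zero, which proves (b). With finite fourth moments, Lemma 2 bounds it by $Ce_t^4$, which proves (c). ∎

**Proof of Corollary 1:** The sample whitening matrix converges almost surely to $\mathbf P$. The summands in (2) are continuous in $\mathbf w$ and the whitening matrix, and on compact sets they are bounded by $C(1+\|\mathbf x\|^2)$. By the uniform strong law of large numbers, the sample version of (2) converges almost surely to the exact one, uniformly on the unit sphere.

Take $\mathbf w_0$ as in Theorem 4(b), and let $\rho>0$ be small. On the set $\{e\le\rho\}$, the exact $\widetilde{\mathbf w}$ is bounded away from zero. By (30), the exact iteration maps this set into $\{e\le\rho/2\}$. For large $N$, the sample iteration therefore maps $\{e\le\rho\}$ into itself.

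The exact orbit reaches $\{e\le\rho/2\}$ in finitely many steps. For large $N$, the sample orbit lies in $\{e\le\rho\}$ after the same number of steps, and it remains there. Letting $\rho\to0$ completes the proof. ∎
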